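# Nonlinear Acceleration without a Stability Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Chebyshev bound for nonlinear acceleration of affine iterations remains valid, up to a constant factor, for smooth nonlinear iterations. The scheme is online regularized nonlinear acceleration with a diagonal penalty and a minimal step length. It uses one evaluation per iteration and never restarts. The bound holds at every iteration and has no additive error term, provided the starting point lies in an explicit neighborhood of the solution that depends on neither the dimension nor the iteration count. The Jacobian may be non-symmetric and its numerical range may contain $1$, as happens for momentum methods. The proof identifies the nonlinear run with an exact GMRES run on a larger matrix.

## 1. Introduction

Anderson acceleration (Anderson, 1965) estimates a fixed point of a map $g$ by an affine combination of past iterates, with weights that minimize the combined residual. On affine maps it is essentially GMRES (Walker and Ni, 2011; Potra and Engler, 2013). On nonlinear maps large weights amplify the linearization error, which led Scieur et al. (2016) to introduce Regularized Nonlinear Acceleration (RNA).

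Bollapragada, Scieur and d'Aspremont (2018) extended RNA to non-symmetric operators. For an affine map whose matrix $G$ does not have $1$ as an eigenvalue, their Theorem 2.2 and Crouzeix's inequality bound the relative residual by a multiple of
$$\mathcal C_N(K)=\min_{\deg p\le N,\ p(1)=1}\ \max_{z\in K}|p(z)|,$$
where $K=W(G)$ is the numerical range. For nonlinear maps their Theorem 5.5 is much weaker. It constrains the coefficients of $p$ and adds a stability term that decays no faster than $N^{-1/2}$. The optimal rate is recovered only for fixed $N$, as the starting point tends to the solution. Both Chebyshev bounds are vacuous when $1\in W(G)$, which they observe for Nesterov's operator once the condition number exceeds about $2.5$.

Later results do not close this gap.

- Barré et al. (2022) give non-asymptotic bounds for symmetric $G$. These still have an additive term, and reach the unconstrained Chebyshev value only with exponentially large weights.
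- Wei et al. (2023) treat restarted schemes when $I-G$ has positive definite symmetric part. They obtain the GMRES bound over one cycle, plus a quadratic error with an unspecified constant.
- Toth and Kelley (2015) assume bounded weights and recover the rate of the base iteration. Evans et al. (2020) and Ouyang et al. (2020) improve it by a gain that is known only a posteriori.
- Lerman and Zhang (2026) and Quartz et al. (2026) obtain a priori local rates below the contraction factor for windowed schemes, but not the Chebyshev rate.

We prove that the affine bound itself survives nonlinearity. Let $r_N=g(y_N)-y_N$ be the residuals of the online scheme and $G$ the Jacobian at the fixed point. If $G\ne0$ and $W(G)$ contains $0$ but not $1$, then near the fixed point
$$\|r_{N+1}\|\le 1456\,(1+\|G\|)\ \mathcal C_N(W(G))\ \|r_0\|\qquad\text{for all }N\ge0. \tag{1}$$
The main result, Theorem 4.3, allows any spectral set that is a finite union of convex sets in place of $W(G)$. It therefore covers every Jacobian without the eigenvalue $1$, including Nesterov's operator at any condition number. The algorithm does not need to know this set. Finite termination, the other conclusion of the affine theorem, becomes convergence with R-order larger than one.

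These results are local and concern the online, full-memory scheme with exact evaluations. The radius of the neighborhood is polynomial in the problem constants, but very conservative.

Several ingredients have precedents. Diagonal scaling of the Gram matrix goes back to Hamilton and Pulay (1986). The minimal step is close in spirit to the basis switch of Jiránek and Rozložník (2010). Reading a perturbed Krylov process as an exact one for another matrix is the viewpoint of Greenbaum (1989) and Simoncini and Szyld (2003). Compact perturbations of GMRES were studied with complex analysis by Nevanlinna (1996) and Hyvönen and Nevanlinna (2000), and with singular values by Moret (1997) and Blechta (2021).

### Organization of the paper

Section 2 states the assumptions and the algorithm. Section 3 proves an auxiliary Chebyshev bound for perturbed matrices. Section 4 builds the exact linear model and proves the main theorem. Section 5 derives (1) and treats momentum and primal-dual methods.

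## 2. Nonlinear Acceleration

### 2.1. General setting

Norms are Euclidean. We write $\mathcal P_N$ for the real polynomials of degree at most $N$ with $p(1)=1$. Let $G\in\mathbb R^{d\times d}$.

**Assumption A (spectral set).** The set $K=K_1\cup\dots\cup K_k\subset\mathbb C$ is a union of compact convex sets, each with more than one point. It contains $0$ but not $1$, and $\Omega=(\mathbb C\cup\{\infty\})\setminus K$ is connected. For some $Q\ge1$ and all complex polynomials $p$,
$$\|p(G)\|\le Q\max_K|p|. \tag{2}$$

Let $\Gamma_K$ be the Green function of $\Omega$ with pole at infinity, and let $\rho(K)=e^{-\Gamma_K(1)}\in(0,1)$. We set
$$\rho=\rho(K),\qquad \rho_*=\min_i\rho(K_i)\le\rho,\qquad \kappa=\operatorname{dist}(1,K)\le1,$$
$$J=Q/\kappa,\qquad L=1+\|G\|,\qquad C=364\,k^2Q\,\rho/\rho_* .$$
For convex $K$ we have $C=364\,Q$. The Bernstein–Walsh inequality gives $\rho^N\le\mathcal C_N(K)$.

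For $z\notin K$, Runge's theorem approximates $t\mapsto1/(z-t)$ uniformly on $K$ by polynomials. Hence (2) extends to resolvents, and $\|(I-G)^{-1}\|\le J$.

Every matrix without the eigenvalue $1$ satisfies Assumption A: take small discs around its eigenvalues and around $0$, and use Cauchy's formula. The requirement $0\in K$ reflects a unit mixing parameter. Replacing $g$ by $(1-\eta)\,\mathrm{id}+\eta g$ turns it into $1-1/\eta\in K$, without changing $\rho$ or $Q$.

**Assumption B (smoothness).** For some $x^*\in\mathbb R^d$, $M\ge0$ and $\alpha\in(0,1]$, the error $e(x)=g(x)-x^*-G(x-x^*)$ satisfies
$$\|e(x)\|\le M\|x-x^*\|^{1+\alpha}\quad\text{on the ball }\ \mathcal B=\{x:2JM\|x-x^*\|^\alpha\le1\}.$$

Increasing $M$ shrinks $\mathcal B$, so this holds whenever $g$ has an $\alpha$-Hölder Jacobian near a fixed point $x^*$. The map need not be a contraction.

### 2.2. Regularized Nonlinear Acceleration Scheme

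Given nonzero residuals $r_j$, define a norm on weight vectors by
$$\|c\|_*^2=\Big\|\sum_jc_jr_j\Big\|^2+\lambda\sum_j\|r_j\|^{2+\alpha}c_j^2 .$$
Weight vectors are padded with zeros when needed. Unlike in the original RNA, each weight has its own penalty, which stays fixed throughout the run.

> **Algorithm 1: Online RNA**
>
> **Data:** a starting point $y_0$.
> **Parameters:** regularization $\lambda>0$, minimal step $\tau\in[0,1/2]$.
>
> For $N=0,1,\dots$
>
> 1. Compute $r_N=g(y_N)-y_N$, and stop if $r_N=0$.
> 2. Solve $c^N=\operatorname{argmin}\{\|c\|_*:\ c=(c_0,\dots,c_N),\ \mathbf 1^Tc=1\}$.
> 3. If $N=0$ or $\|c^N-c^{N-1}\|_*\ge\tau\|c^{N-1}\|_*$, set $\tilde c^N=c^N$. Otherwise set
> $$\tilde c^N=c^{N-1}+\tau\|c^{N-1}\|_*\,\delta/\|\delta\|_*,$$
> where $\delta=c^N-c^{N-1}$. If this difference vanishes, use $\delta=\operatorname{argmin}\{\|\delta\|_*:\mathbf 1^T\delta=0,\ \delta_N=1\}$.
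> 4. Set $y_{N+1}=\sum_{j\le N}\tilde c^N_j\,g(y_j)$.

With $\tau=0$, this is full-memory Anderson acceleration with a diagonal penalty.

### 2.3. Computational Complexity

Each iteration evaluates $g$ once and appends one row and column to the Gram matrix of $\|\cdot\|_*$. Updating its Cholesky factor and forming $y_{N+1}$ takes $O(Nd+N^2)$ operations.

## 3. Chebyshev Bounds on Spectral Sets

A bound on the norm of a perturbation of $G$ would force us to enlarge $K$, and thus to lose a factor exponential in $N$. We avoid this loss for sums of rank-one matrices whose norms decay quickly.

### 3.1. Cauchy Transforms

We say that an analytic function $F$ on $\Omega$ has *size at most $s$* if $|F|^{1/3}\le h$ for some harmonic function $h$ on $\Omega$ with $h(1)\le s$. Size bounds add under sums. The next lemma adapts the classical argument of Kolmogorov and Smirnov for Cauchy integrals.

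**Lemma 3.1.** *Let $\nu$ be a complex measure on $K$. The function $\hat\nu(z)=\int\frac{d\nu(t)}{z-t}$ has size at most*
$$\Big(\frac{182k^2}{\rho_*}\int\frac{d|\nu|(t)}{|1-t|}\Big)^{1/3}.$$

**Proof.** Suppose first that $\nu$ is positive, nonzero and carried by one $K_i$. Let $\phi$ map the exterior of $K_i$ conformally onto the exterior of the unit disc, with $\phi(z)\sim z/c$ at infinity and $c>0$. Then $|\phi(1)|=1/\rho(K_i)$.

For $t\in K_i$, the univalent function $\psi(\zeta)=c/(\phi^{-1}(1/\zeta)-t)=\zeta+\cdots$ is starlike on the unit disc, because $K_i$ is convex. The Marx–Strohhäcker theorem (Marx, 1932) states that such a function satisfies $\operatorname{Re}\sqrt{\psi(\zeta)/\zeta}>1/2$. Therefore $\phi(z)/(z-t)\notin(-\infty,0]$.

By convexity, $\hat\nu(z)=\int\overline{(z-t)}\,|z-t|^{-2}d\nu(t)$ is a positive multiple of $1/(z-t_z)$ for some $t_z\in K_i$. Hence $\phi\hat\nu$, which is analytic and positive at infinity, omits $(-\infty,0]$. Its principal cube root has argument in $(-\pi/3,\pi/3)$, so
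$$|\hat\nu|^{1/3}\le h:=2\operatorname{Re}(\phi\hat\nu)^{1/3},\qquad h(1)\le2\Big(\frac1{\rho_*}\int\frac{d\nu(t)}{|1-t|}\Big)^{1/3}.$$

A general $\nu$ is a combination, with coefficients $\pm1,\pm i$, of $4k$ positive measures, each carried by one $K_i$, whose sum is at most $\sqrt2|\nu|$. Add their majorants and apply Hölder's inequality. The resulting constant is $8(4k)^2\sqrt2\le182k^2$. ∎

### 3.2. Perturbed Operators

Set $A=182k^2Q/\rho_*=C/(2\rho)$.

**Proposition 3.2.** *Let $G_0$ be a real matrix satisfying (2). Let $\hat G=G_0+\sum_{j=1}^n\sigma_j\mathbf a_j\mathbf b_j^T$, with real unit vectors $\mathbf a_j,\mathbf b_j$ and numbers $\sigma_j\ge0$ such that*
$$\sum_j\sigma_j^{1/6}\le\frac1{15}\Big(\frac\kappa A\Big)^{1/6}. \tag{3}$$
*Then $\min_{p\in\mathcal P_N}\|p(\hat G)u\|\le C\rho^N\|u\|$ for every real vector $u$ and every $N\ge0$.*

**Proof.** Take $\|u\|=1$ and assume that the minimum $\gamma$ is positive. Let $\gamma v$ be the point of least norm in the affine hull of $u,\hat Gu,\dots,\hat G^Nu$. Then $\|v\|=1$ and $v^T\hat G^iu=\gamma$ for $0\le i\le N$. For large $z$ it follows that
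$$F(z):=v^T\big[(z-1)(z-\hat G)^{-1}-I\big]u=\sum_{i\ge1}\frac{v^T(\hat G^i-\hat G^{i-1})u}{z^i}=O(z^{-N-1}).$$

We remove the poles of $F$ with a determinant. Let $S=S(z)=(z-G_0)^{-1}$ and $s=\sqrt{\kappa/A}$. Let $U$ and $V$ have columns $\sqrt{\sigma_j}\,\mathbf a_j$ and $\sqrt{\sigma_j}\,\mathbf b_j$. The function
$$\Psi(z)=\det\begin{bmatrix}v^T[(z-1)S-I]u&-s^{-1}(z-1)v^TSU\\ s\,V^TSu&I-V^TSU\end{bmatrix}$$
is analytic on $\Omega$. The Woodbury and Schur complement formulas give $\Psi=F\det(I-V^TSU)$ for large $z$. Thus
$$\Psi(z)=O(z^{-N-1}),\qquad \Psi(1)=-\gamma\det(I-V^TS(1)U), \tag{4}$$
where the second identity is read off the first row.

Next we bound the entries. For unit vectors $\mathbf a,\mathbf b$, inequality (2) and the Hahn–Banach and Riesz theorems give a measure $\nu$ on $K$, of total variation at most $Q$, with $\mathbf a^Tp(G_0)\mathbf b=\int p\,d\nu$ for all polynomials $p$. By Runge's theorem,
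$$\mathbf a^TS\mathbf b=\int\frac{d\nu(t)}{z-t},\qquad \mathbf a^T[(z-1)S-I]\mathbf b=\int\frac{(t-1)\,d\nu(t)}{z-t}.$$
By Lemma 3.1 these functions have sizes at most $(A/\kappa)^{1/3}$ and $A^{1/3}$. Consequently $(z-1)\mathbf a^TS\mathbf b$ has size at most $2A^{1/3}$.

Put $\theta_j=(A\sigma_j/\kappa)^{1/6}$ and $\Theta=\sum_j\theta_j\le1/15$. Summing the majorants along each row gives positive harmonic functions $H_0,\dots,H_n$ with
$$H_0(1)\le A^{1/3}(1+2\Theta),\qquad H_j(1)\le1+\theta_j(1+\Theta)\quad(j\ge1).$$
A determinant is bounded by the product of the $\ell_1$ norms of its rows, so $|\Psi|\le\prod_jH_j^3$.

Now consider
$$\log|\Psi|+(N+1)\Gamma_K-3\sum_{j=0}^n\log H_j .$$
This function is subharmonic on $\Omega$, since the singularity at infinity is removable by (4). It is at most $(N+1)\Gamma_K$, which tends to zero on $\partial\Omega$ because $K$ is a finite union of nondegenerate continua. By the maximum principle it is nonpositive, and therefore
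$$|\Psi(1)|\le\rho^{N+1}A\,e^{9\Theta+3\Theta^2}\le1.85\,A\rho^{N+1}.$$

Finally, $S(1)UV^T$ has nuclear norm at most $J\sum_j\sigma_j\le\Theta^6$. Hence $|\det(I-V^TS(1)U)|\ge1-15^{-6}$, and (4) gives $\gamma\le2A\rho^{N+1}=C\rho^N$. ∎

## 4. RNA on Nonlinear Iterations

Throughout this section $0<\tau\le1/2$.

### 4.1. Lifted Residuals

Enlarge $\mathbb R^d$ by as many new orthonormal directions $f_0,f_1,\dots$ as needed. Let $G_0=G\oplus0$, which satisfies (2) because $0\in K$. Define
$$w_j=\sqrt\lambda\,\|r_j\|^{1+\alpha/2},\qquad \hat r_j=r_j+w_jf_j,\qquad e_j=e(y_j).$$
Until the algorithm stops, the $\hat r_j$ are linearly independent and $\|c\|_*=\|\sum_jc_j\hat r_j\|$. Let $\mathcal A_j$ be the affine hull of $\hat r_0,\dots,\hat r_j$, with direction space $\mathcal V_j$. Put
$$m_j=\sum_ic_i^j\hat r_i,\qquad u_j=\sum_i\tilde c_i^j\hat r_i,\qquad\gamma_j=\|m_j\|>0 .$$

The point $m_j$ has least norm in $\mathcal A_j$, so $m_j\perp\mathcal V_j$. For $j\ge1$, the difference $m_j-m_{j-1}$ therefore lies in the line $\mathcal V_j\cap\mathcal V_{j-1}^\perp$. The fallback direction in Step 3 lifts to a nonzero vector in the same line. Hence there is a unit vector $q_j$ in this line such that
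$$m_j=m_{j-1}+a_jq_j,\qquad u_j=m_{j-1}+b_jq_j, \tag{5}$$
where $a_j=(\gamma_{j-1}^2-\gamma_j^2)^{1/2}$ and $b_j=\max(a_j,\tau\gamma_{j-1})$.

Since $u_0=m_0$ and $b_j>0$, the vectors $u_0,\dots,u_j$ are linearly independent with affine hull $\mathcal A_j$. The minimal step makes this independence quantitative.

**Lemma 4.1.** *Suppose $r_0,\dots,r_N\ne0$. Define $\ell_0,\dots,\ell_N\in\operatorname{span}(u_0,\dots,u_N)$ by $\ell_j^Tu_i=\gamma_j\delta_{ij}$. Then, for $j\le N$,*
$$\|u_j\|\le\frac2{\sqrt3}\gamma_j,\qquad\|\ell_j\|^2\le\frac1{\tau^2}\Big(1+\sum_{i=j}^N\frac{\gamma_i^2}{\gamma_j^2}\Big).$$

**Proof.** If $u_j\ne m_j$, then $a_j<b_j\le\gamma_{j-1}/2$. In that case $\gamma_j^2\ge\frac34\gamma_{j-1}^2$ and $\|u_j\|^2=\gamma_j^2+(b_j-a_j)^2\le\frac43\gamma_j^2$. This proves the first bound.

Fix $j$ and let $x_i=\ell_j^Tm_i$. By (5),
$$m_i=(1-a_i/b_i)\,m_{i-1}+(a_i/b_i)\,u_i .$$
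So $x_i=0$ for $i<j$, $\ 0\le x_j\le\gamma_j$, and $x_i=(1-a_i/b_i)x_{i-1}$ for $i>j$. Since $a_i\le b_i\le\gamma_{i-1}$,
$$0\le1-a_i/b_i\le1-a_i^2/\gamma_{i-1}^2=\gamma_i^2/\gamma_{i-1}^2 .$$
Thus $0\le x_i\le\gamma_i^2/\gamma_j$ for $i\ge j$.

Expand $\ell_j$ in the orthonormal basis $q_1,\dots,q_N,m_N/\gamma_N$. The coordinate $\ell_j^Tq_i=(\gamma_j\delta_{ij}-x_{i-1})/b_i$ vanishes for $i<j$. Its modulus is at most $1/\tau$ for $i=j$, and at most $\gamma_{i-1}/(\tau\gamma_j)$ for $i>j$. The last coordinate lies in $[0,\gamma_N/\gamma_j]$. Summing the squares proves the second bound. ∎

### 4.2. An Exact Linear Model

The new coordinates of $u_j$ record its weights. The accumulated nonlinear error is therefore a *linear* function of $u_j$. Indeed, for $j\le N$,
$$\sum_i\tilde c^j_ie_i=B_Nu_j,\qquad\text{where}\quad B_N=\sum_{i=0}^N\frac{e_if_i^T}{w_i}.$$

**Proposition 4.2.** *Suppose $y_0,\dots,y_N\in\mathcal B$ have nonzero residuals. Then*
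$$(G-I)(y_{j+1}-x^*)=(G_0-B_N)u_j\qquad(j\le N). \tag{6}$$
*If moreover $y_{N+1}\in\mathcal B$ and $r_{N+1}\ne0$, the matrix*
$$\hat G_N=G_0-B_N+\sum_{j=0}^N\frac{(e_{j+1}+w_{j+1}f_{j+1})\,\ell_j^T}{\gamma_j} \tag{7}$$
*satisfies $\hat G_Nu_j=\hat r_{j+1}$ for $j\le N$, and*
$$\gamma_{N+1}\le\min_{p\in\mathcal P_{N+1-i}}\|p(\hat G_N)m_i\|\qquad(0\le i\le N+1). \tag{8}$$

**Proof.** We have $(G-I)(y_i-x^*)=r_i-e_i$ and $g(y_i)=y_i+r_i$. Hence $(G-I)(g(y_i)-x^*)=Gr_i-e_i$. Summing with the weights $\tilde c_i^j$ gives (6). Adding $e_{j+1}+w_{j+1}f_{j+1}$ to both sides of (6) gives $\hat r_{j+1}=\hat G_Nu_j$.

It follows that $\hat G_N\mathcal A_j\subset\mathcal A_{j+1}$ for $j\le N$. The vectors $m_i,\hat G_Nm_i,\dots,\hat G_N^{N+1-i}m_i$ and their affine combinations thus belong to $\mathcal A_{N+1}$, which proves (8). ∎

Inequality (8) has no error term. It remains to show that the rank-one terms in (7) satisfy (3), uniformly in $N$.

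### 4.3. Convergence Rate

**Theorem 4.3.** *Let Assumptions A and B hold, with $\lambda>0$ and $0<\tau\le1/2$. Suppose that*
$$\Big(\lambda+\frac{16J^4M^2}\lambda\Big)\|y_0-x^*\|^\alpha\le c_0\,\frac{\alpha^{12}\tau^2\kappa^2\rho^2(1-\rho)^{13}}{L^4C^5},\qquad c_0=\frac{375^{-12}}7. \tag{9}$$
*Then the iterates of Algorithm 1 stay in $\mathcal B$, and the algorithm can stop only at $x^*$. At every iteration $N\ge0$,*
$$\|r_{N+1}\|\le2LC\,\rho^N\|r_0\|\le2LC\ \mathcal C_N(K)\,\|r_0\|. \tag{10}$$

**Proof.** Write $D=\|y_0-x^*\|$, $M'=4J^2M$ and $\Lambda=\lambda+M'^2/\lambda\ge M'$. Set
$$\varepsilon=(3L^2C\Lambda D^\alpha)^{1/2},\qquad T=\frac{3LC}{\tau\sqrt{1-\rho}}\ge1 .$$
Condition (9) implies $T\varepsilon\le(\kappa/A)\,(\alpha(1-\rho)/375)^6$. In particular $\varepsilon^2\le1/3$. Since $1-\rho^{\alpha/12}\ge\alpha(1-\rho)/12$, we also get
$$\varepsilon^{1/6}+2\sum_{j\ge0}\big(T\varepsilon\rho^{\alpha j/2}\big)^{1/6}\le\frac{25\,(T\varepsilon)^{1/6}}{\alpha(1-\rho)}\le\frac1{15}\Big(\frac\kappa A\Big)^{1/6}. \tag{11}$$

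*Local estimates.* If $y_j\in\mathcal B$, then $\|e_j\|\le\|y_j-x^*\|/(2J)\le\frac12\|(G-I)(y_j-x^*)\|$. Therefore
$$\frac{\|y_j-x^*\|}{2J}\le\|r_j\|\le\frac32\|(G-I)(y_j-x^*)\|, \tag{12}$$
and $\|e_j\|\le M'\|r_j\|^{1+\alpha}$. With $\varepsilon_j=(\Lambda\|r_j\|^\alpha)^{1/2}$, this gives
$$w_j\le\varepsilon_j\|r_j\|,\qquad\|e_j\|\le\varepsilon_jw_j. \tag{13}$$
Every point within distance $2JL^2D$ of $x^*$ lies in $\mathcal B$, because $2JM(2JL^2D)^\alpha\le M'L^2D^\alpha\le\varepsilon^2$. In particular $y_0\in\mathcal B$ and $\|r_0\|\le\frac32LD$. We may assume $r_0\neq0$. Then $\varepsilon_0\le\varepsilon$ and
$$\gamma_0\le\tfrac2{\sqrt3}\|r_0\|\le\sqrt3LD. \tag{14}$$

*Induction hypothesis.* Assume that $y_0,\dots,y_N$ lie in $\mathcal B$, have nonzero residuals, and satisfy
$$\|r_{j+1}\|\le\sqrt3L\gamma_j\quad(j<N),\qquad\gamma_j\le C\rho^{j-i}\gamma_i\quad(i\le j\le N). \tag{15}$$
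This is true for $N=0$. By (14) and (15), $\|r_{j+1}\|\le3L^2C\rho^jD$ for $j<N$, so
$$\varepsilon_{j+1}\le\varepsilon\rho^{\alpha j/2}. \tag{16}$$

*The next iterate.* By (13), the rank-one terms of $B_N$ have norms at most $\varepsilon_0,\dots,\varepsilon_N$. Thus $\|B_N\|\le1$, by (11) and (16). Equation (6) and Lemma 4.1 now give
$$\|(G-I)(y_{N+1}-x^*)\|\le\tfrac2{\sqrt3}L\gamma_N .$$
Since $\gamma_N\le\gamma_0$, we obtain $\|y_{N+1}-x^*\|\le2JL^2D$, so $y_{N+1}\in\mathcal B$. By (12), $\|r_{N+1}\|\le\sqrt3L\gamma_N$, and (16) extends to $j=N$. If $r_{N+1}=0$, then $y_{N+1}=x^*$ by (12) and the induction ends. Assume otherwise.

*The next minimum.* Lemma 4.1 and (15) give
$$\|\ell_j\|^2\le\frac1{\tau^2}\Big(1+\frac{C^2}{1-\rho^2}\Big)\le\frac{2C^2}{\tau^2(1-\rho)}.$$
By (13), for $j\le N$,
$$\|e_{j+1}+w_{j+1}f_{j+1}\|\le\tfrac2{\sqrt3}w_{j+1}\le2L\varepsilon_{j+1}\gamma_j .$$
The $j$-th term of the sum in (7) therefore has norm at most $T\varepsilon_{j+1}$. By (11) and (16), these terms and those of $B_N$ together satisfy (3). Proposition 3.2 and (8) yield $\gamma_{N+1}\le C\rho^{N+1-i}\gamma_i$ for all $i\le N+1$. This closes the induction.

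Finally, (14) and (15) give $\|r_{N+1}\|\le\sqrt3LC\rho^N\gamma_0\le2LC\rho^N\|r_0\|$. ∎

Every $\lambda>0$ is allowed, and its value affects only the neighborhood. Since Algorithm 1 does not use $K$, a single run obeys (10) for all the sets that satisfy the hypotheses.

The rate $\rho$ cannot be lowered when $K$ is symmetric about the real axis, by the following classical argument. Let $\omega$ be the harmonic measure of $\Omega$ at $1$. Subharmonicity of $\log|p|-N\Gamma_K$ and Jensen's inequality give $\int|p|^2d\omega\ge\rho^{2N}$ for $p\in\mathcal P_N$. Carathéodory's theorem replaces $\omega$ by a finitely supported probability measure on $K$ with the same integrals. Take $G$ block diagonal, with one $2\times2$ rotation-scaling block per atom, and let the squared block norms of $r_0$ be the masses. Then (2) holds with $Q=1$, and $\|p(G)r_0\|\ge\rho^N\|r_0\|$ on $\mathcal P_N$. On this affine map, any method that forms affine combinations of past iterates and their images has a residual $p(G)r_0$ with $p\in\mathcal P_N$ after $N$ evaluations.

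### 4.4. Superlinear Convergence

In fixed dimension the same run eventually becomes faster.

**Proposition 4.4.** *Under the hypotheses of Theorem 4.3, suppose the algorithm does not stop. Let $t>1$ solve $t^d(t-1)=\alpha/2$. Then $\|r_N\|\le\exp(-a\,t^N)$ for some $a>0$ and all large $N$.*

**Proof.** The constants $C_1,C_2,\dots$ below do not depend on $N$. Let $N>d$, $\hat G=\hat G_N$ and $Z=[\hat r_0,\hat G\hat r_0,\dots,\hat G^{N-1}\hat r_0]$. Since $\hat Gu_j=\hat r_{j+1}$, we have $\hat G^j\hat r_0\in\mathcal A_j\setminus\mathcal A_{j-1}$ for $1\le j\le N$. So $Z$ has full column rank, and $\gamma_N$ is the distance from $\hat r_0$ to the range of $(I-\hat G)Z$. Also $\|(I-\hat G)^{-1}\|\le2J$ by (3).

Write $\operatorname{vol}X=\det(X^TX)^{1/2}$ and $s_i$ for singular values. As in Moret (1997),
$$\gamma_N=\frac{\operatorname{vol}[\hat r_0,\hat GZ]}{\operatorname{vol}\,(I-\hat G)Z}\le\gamma_0(2J)^N\prod_{i=1}^Ns_i(\hat G).$$
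Up to a matrix of rank at most $d$, $\hat G$ equals $\sum_jw_{j+1}f_{j+1}\ell_j^T/\gamma_j$. The $j$-th term has norm at most $C_1\gamma_j^{\alpha/2}$, so (15) gives $s_{d+i+1}(\hat G)\le C_2\gamma_i^{\alpha/2}$. Therefore
$$\gamma_N\le C_3^N\prod_{i=0}^{N-d-1}\gamma_i^{\alpha/2}.$$
For $C_4$ large enough, $v_i=-\log(C_4\gamma_i)$ then satisfies $v_N\ge N-C_5+\frac\alpha2\sum_{i=0}^{N-d-1}v_i$.

Choose $n_0$ such that $v_i\ge1$ for $i\ge n_0$. There is $n_1\ge n_0+d$ such that
$$v_N\ge t^{n_0+d}+\frac\alpha2\sum_{i=n_0}^{N-d-1}v_i\qquad(N>n_1).$$
The sequence $t^N$ satisfies this relation with equality. By induction, $v_N\ge t^{N-n_1}$ for all $N\ge n_0$, and (15) concludes. ∎

For $\alpha=1$ and $d\ge2$, this order exceeds the value $2^{1/(d+1)}$ given by $(d+1)$-step quadratic convergence of restarted schemes (Wei et al., 2023). We do not claim that it is optimal.

## 5. Accelerating Non-symmetric Algorithms

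### 5.1. Numerical Range

Inequality (2) holds on $W(G)$ with $Q=1+\sqrt2$ (Crouzeix and Palencia, 2017). It holds with $Q=2$ by the recent solution of Crouzeix's conjecture (Lorist and Schwenninger, 2026, who also report an independent proof by Jin). When $W(G)$ lies to the left of $1$, no minimal step is needed.

**Corollary 5.1.** *Suppose $G\ne0$ and $\max\operatorname{Re}W(G)<1$. Let $K$ be the convex hull of $W(G)\cup\{0\}$, with $Q=2$. Suppose Assumption B holds, and that (9) holds with $\kappa/(2L)$ in place of $\tau$. Then Algorithm 1 with $\tau=0$ satisfies*
$$\|r_{N+1}\|\le1456\,L\,\rho^N\|r_0\|\le1456\,L\ \mathcal C_N(K)\,\|r_0\|\qquad(N\ge0).$$

**Proof.** Run the algorithm with $\tau=\kappa/(2L)$, so that Theorem 4.3 applies with $C=728$. It suffices to show that Step 3 never changes the weights.

The set $K$ is convex and symmetric about the real axis, so $\max\operatorname{Re}K=1-\kappa$. By (3), $\|\hat G_N-G_0\|\le\kappa/3$. The vector $x=(I-\hat G_N)m_N$ lies in $\mathcal V_{N+1}$, hence is orthogonal to $m_{N+1}$. Therefore
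$$\tfrac23\kappa\gamma_N^2\le m_N^Tx=(m_N-m_{N+1})^Tx\le\tfrac43L\,a_{N+1}\gamma_N .$$
This gives $a_{N+1}\ge\tau\gamma_N$, as required. ∎

This proves (1). With the Crouzeix–Palencia constant, $1456$ becomes $1758$. For a gradient step $g=\mathrm{id}-\nabla f$ with Lipschitz Hessian and $\mu I\preceq\nabla^2f(x^*)\preceq I$, $0<\mu<1$, the same proof applies with $K=[0,1-\mu]$ and $Q=1$. It gives exactly $\rho=(1-\sqrt\mu)/(1+\sqrt\mu)$.

In general the minimal step cannot be dropped. Let $g$ be affine with $G+G^T-2I$ indefinite. There are arbitrarily small $r_0\ne0$ with $r_0^T(G-I)r_0=\lambda\|r_0\|^{2+\alpha}$. For $\tau=0$, the weights $(1,0,\dots,0)$ are then optimal at every step, so $y_N=y_1\ne x^*$ for all $N\ge1$.

### 5.2. Nesterov's Accelerated Gradient Method

With $f$ as above and $\beta=(1-\sqrt\mu)/(1+\sqrt\mu)$, consider the map
$$g(x,y)=\big(x^+,\ x^++\beta(x^+-x)\big),\qquad x^+=y-\nabla f(y).$$

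**Proposition 5.2.** *For all $\mu\in(0,1)$ and $\epsilon\in(0,\sqrt\mu)$, Theorem 4.3 applies to this map with*
$$\rho=\frac{1-\sqrt\mu+2\epsilon}{1+\sqrt\mu},\qquad C=364\,(1+3/\epsilon).$$

**Proof.** The Jacobian at the fixed point is orthogonally similar to a direct sum of blocks
$$\begin{bmatrix}0&a\\-\beta&(1+\beta)a\end{bmatrix},\qquad0\le a\le1-\mu=\frac{4\beta}{(1+\beta)^2}.$$
Each characteristic polynomial has nonpositive discriminant. Its roots thus satisfy $|z|^2=\beta a=(1-\sqrt\mu)\operatorname{Re}z$, and lie on the circle with diameter $[0,1-\sqrt\mu]$. Let $K$ be the concentric disc whose radius is larger by $\epsilon$. It has the stated value of $\rho$.

In the Schur form of a block, the off-diagonal entry has modulus less than $3$. By Cauchy's estimate, the divided difference of a polynomial $p$ at the two eigenvalues has modulus at most $\max_K|p|/\epsilon$. Hence (2) holds with $Q=1+3/\epsilon$. ∎

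For $2\epsilon<\sqrt\mu-\mu$, this rate is strictly smaller than the local rate $1-\sqrt\mu$ of Nesterov's method. The improvement holds for non-quadratic objectives and for every condition number.

### 5.3. Primal-Dual Algorithms

Bollapragada et al. (2018) study the Chambolle–Pock iteration on quadratics, with step sizes such that $\max\operatorname{Re}W(G)<1$. Under that condition, Corollary 5.1 covers non-quadratic problems whose proximal maps have Hölder Jacobians near the points where they are evaluated at the solution.

Non-convex sets $K$ also handle divergent base iterations. Let $g=\mathrm{id}-\nabla\mathcal L$, where $\mathcal L$ is a saddle function with Lipschitz Hessian whose eigenvalues at the saddle point lie in $[-1,-\mu]\cup[\mu,1]$, with $0<\mu<1$. Theorem 4.3 applies with $K=[0,1-\mu]\cup[1+\mu,2]$, $k=2$ and $Q=1$. The change of variable $z\mapsto(z-1)^2$ gives $\rho=\sqrt{(1-\mu)/(1+\mu)}$.

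## References

- D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM* 12, 1965.
- M. Barré, A. Taylor, A. d'Aspremont. Convergence of a constrained vector extrapolation scheme. *SIAM J. Math. Data Sci.*, 2022. arXiv:2010.15482.
- J. Blechta. Stability of linear GMRES convergence with respect to compact perturbations. *SIAM J. Matrix Anal. Appl.*, 2021. arXiv:2005.12960.
- R. Bollapragada, D. Scieur, A. d'Aspremont. Nonlinear acceleration of momentum and primal-dual algorithms. arXiv:1810.04539, 2018.
- M. Crouzeix, C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* 38, 2017.
- C. Evans, S. Pollock, L. Rebholz, M. Xiao. A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically). *SIAM J. Numer. Anal.* 58, 2020.
- A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.* 113, 1989.
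- T. P. Hamilton, P. Pulay. Direct inversion in the iterative subspace (DIIS) optimization of open-shell, excited-state, and small multiconfiguration SCF wave functions. *J. Chem. Phys.* 84, 1986.
- S. Hyvönen, O. Nevanlinna. Robust bounds for Krylov methods. *BIT* 40, 2000.
- P. Jiránek, M. Rozložník. Adaptive version of Simpler GMRES. *Numer. Algorithms* 53, 2010.
- G. Lerman, T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073, 2026.
- E. Lorist, F. Schwenninger. A solution to Crouzeix's conjecture. arXiv:2608.03841, 2026.
- A. Marx. Untersuchungen über schlichte Abbildungen. *Math. Ann.* 107, 1932.
- I. Moret. A note on the superlinear convergence of GMRES. *SIAM J. Numer. Anal.* 34, 1997.
- O. Nevanlinna. Convergence of Krylov methods for sums of two operators. *BIT* 36, 1996.
- W. Ouyang, J. Tao, A. Milzarek, B. Deng. Nonmonotone globalization for Anderson acceleration via adaptive regularization. arXiv:2006.02559, 2020.
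- F. Potra, H. Engler. A characterization of the behavior of the Anderson acceleration on linear problems. *Linear Algebra Appl.* 438, 2013.
- T. Quartz, J. Liu, H. De Sterck. On the global convergence of Anderson acceleration. arXiv:2612.02735, 2026.
- D. Scieur, A. d'Aspremont, F. Bach. Regularized nonlinear acceleration. *NIPS*, 2016.
- V. Simoncini, D. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. *SIAM J. Sci. Comput.* 25, 2003.
- A. Toth, C. T. Kelley. Convergence analysis for Anderson acceleration. *SIAM J. Numer. Anal.* 53, 2015.
- H. Walker, P. Ni. Anderson acceleration for fixed-point iterations. *SIAM J. Numer. Anal.* 49, 2011.
- F. Wei, C. Bao, Y. Liu, G. Yang. Convergence analysis for restarted Anderson mixing and beyond. arXiv:2307.02062, 2023.
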